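# Finite-Time Consensus of Controllable Multi-Input Agents on Every Rooted Graph: An Agent-Specific Static Gain Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear discrete-time agents that share one feedback gain reach consensus only if their instability is compatible with the Laplacian spectrum. This paper determines what remains of that restriction when each agent has its own real static gain, while the graph, its weights and the measured signals stay fixed. For controllable agents with at least two independent inputs, nothing remains. On every directed graph with a spanning tree, suitable gains give consensus in finite time, whatever the order of the agents. Controllable single-input agents of odd order $n\ge3$ attain every convergence rate on every strongly connected graph, although in general not finite-time consensus. Controllable single-input agents of odd order attain the rate $\mu$ on all graphs with a spanning tree if and only if they have a real eigenvalue of modulus at most $1/\mu$. The results concern existence: the gains depend on the whole Laplacian, and no bound on their size is given. The proofs use a barrier argument to construct nilpotent closed loops that persist under perturbation.

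## I. Introduction

Dynamic consensus asks a group of agents to follow a common trajectory using only relative measurements. In discrete time, controllability and a spanning tree are not enough for the standard protocol, because one gain $K$ must stabilize $A-\lambda BK$ for every nonzero Laplacian eigenvalue $\lambda$. For controllable single-input agents without stable modes on a connected undirected graph, You and Xie [1] showed that such a gain exists exactly when

$$|\det A|<\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2}.$$

Riccati designs for several inputs and directed graphs require the spectrum to fit in a disk [2], [3]. A common dynamic filter relaxes the single-input condition [4]. Babazadeh and Bajcinca [5] recently addressed the feasibility of a prescribed rate through Q-function semidefinite programs and a convex–concave iteration. Their conditions are sufficient and can still be infeasible.

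In [5], each agent computes a gain from its own data, and the resulting gains are required to agree. This suggests a basic question. When a prescribed rate is infeasible, is the cause the network, or only the requirement that the gains agree?

With different gains, the network no longer splits into Laplacian modes, and the problem becomes one of decentralized static feedback. The classical theory uses dynamic compensators [6], [7]. Pole assignment by low-order or constant decentralized feedback has mainly been studied for generic plants [8], [9], and a network of identical agents is not generic. The existence of a structured gain is also the obstacle in recent work on discrete-time cooperative regulation [10]. For single integrators, poles can be placed when the edge weights are designed [11]. The closest algebraic result is Friedland's theorem [12], [13]: a *complex* diagonal multiplier can give any spectrum to a matrix with nonzero principal minors. Complex multipliers are used for planar formations in [14].

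Friedland's argument carries over to real gains when all controllability indices are even (Lemma 5 below). It cannot carry over to odd order. Each uncoupled agent then has a real pole, so the pole placement map of two or more uncoupled agents is not onto. A proof for odd order has to make use of the cycles of the graph.

The main contributions, all for controllable agents, are as follows.

(i) With at least two independent inputs, agent-specific static gains give finite-time consensus on every graph with a spanning tree. They assign an arbitrary characteristic polynomial to each strongly connected group of followers (Theorem 2).

(ii) With one input and odd order $n\ge3$, every rate is attainable on every strongly connected graph (Theorem 3).

(iii) With one input and odd order, the rates attainable on all graphs with a spanning tree are determined exactly, and (ii) is shown to extend neither to finite time nor to $n=1$ (Theorem 4).

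These results yield the classification in Table I. In particular, on strongly connected graphs the attainable rate is limited only for scalar agents.

Passing from one nilpotent closed loop to all spectra is the idea of the nilpotent–Jacobian method [15], and is related to Wang's approach to real output feedback [16]. Degrees of real pole placement maps were studied in [17]. The new ingredients are the barrier in Lemma 4(ii) and the two constructions that add the remaining states.

**Notation:** The vectors $e_i$ are unit vectors, $\mathbf 1$ is the vector of ones, and $\otimes$ is the Kronecker product. The coefficient of $w^l$ in a polynomial $F$ is $[F]_l$. The closure and boundary of $U$ are $\bar U$ and $\partial U$. All gains and polynomials are real.

## II. Problem Formulation

Consider $N\ge2$ agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m}.\tag{1}$$

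They communicate over a fixed directed graph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$, where $a_{ij}>0$ means that information flows from $j$ to $i$. A *root* is a node from which every node can be reached.

**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and the graph has a root, that is, it contains a spanning tree.

The rank condition only removes redundant inputs. The control law is

$$u_i(k)=-K_i\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),\qquad K_i\in\mathbb R^{m\times n}.\tag{2}$$

The protocol of [5] is the case $K_i=cK$. In (2), an agent has no memory and uses only the weighted sum. It cannot use its own state separately, change a weight or discard a neighbor.

The closed-loop matrix is $I_N\otimes A-\operatorname{diag}(BK_i)(\mathcal L\otimes I_n)$. It acts as $A$ on the invariant subspace $x_1=\dots=x_N$. Its characteristic polynomial is therefore $a(z)\chi(z)$, where $a(z)=\det(zI-A)$. The factor $\chi$ has degree $n(N-1)$ and governs the differences $x_i-x_j$.

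**Definition 1.** The gains achieve *consensus with rate* $\mu\ge1$ if all roots of $\chi$ have modulus less than $1/\mu$. They achieve *finite-time consensus* if $\chi(z)=z^{n(N-1)}$.

Rate $1$ is ordinary consensus. Under finite-time consensus, all states agree after at most $n(N-1)$ steps, and every rate is achieved.

## III. Preliminaries

This section collects the known results used below and writes $\chi$ as a polynomial determinant.

**Lemma 1** (see [18]).

(i) Deleting the row and column of a root from $\mathcal L$ gives a nonsingular M-matrix $L_g$. After reordering, $L_g$ is block triangular. Its diagonal blocks are irreducible nonsingular M-matrices, one for each strongly connected component of the remaining nodes.

(ii) Let $L$ be a nonsingular M-matrix and $M=L^{-1}$. All principal minors of $M_t=(1-t)I+tM$ are positive for $t\in[0,1]$. If $L$ is irreducible, all entries of $M$ are positive.

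(iii) For a strongly connected graph, let $v_i$ be the principal minor of $\mathcal L$ that omits node $i$. Then $v_i>0$, and $v^T$ spans the left kernel of $\mathcal L$.

The components in (i) are called *follower components*.

**Theorem 1** (Fisher and Fuller [19]). If all leading principal minors of a real matrix $W$ are nonzero, there is a real diagonal $C$ such that all eigenvalues of $WC$ are real and positive.

Give a root the gain zero. The differences from the root then have characteristic polynomial $\chi=\chi_{L_g}$, where for a $p\times p$ matrix $L$

$$\chi_L(z)=\det\big(zI-I_p\otimes A+\operatorname{diag}(BK_i)(L\otimes I_n)\big).$$

By block triangularity, $\chi$ is the product of the polynomials $\chi_L$ of the follower components.

Let $\kappa_1,\dots,\kappa_m\ge1$ be the controllability indices, whose sum is $n$. After changes of state and input coordinates, $A=A_0-BK_A$, where $(A_0,B)$ consists of $m$ shift registers of lengths $\kappa_c$ [20]. Put $w=1/z$. The map $K\mapsto K(zI-A_0)^{-1}B$ is a linear bijection onto the space $\mathcal P$ of $m\times m$ polynomial matrices $G(w)$ such that $G(0)=0$ and column $c$ has degree at most $\kappa_c$.

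Let $G_i$ and $G_A$ correspond to $K_i$ and $K_A$, and let $M=L^{-1}$. The identity $\det(I+XY)=\det(I+YX)$ gives

$$w^{np}\chi_L(1/w)=\frac{\det\big(M\otimes(I_m+G_A(w))+\operatorname{diag}(G_i(w))\big)}{(\det M)^m}.\tag{3}$$

Finally, let $U\subset\mathbb R^d$ be bounded and open. Let $F(\theta)$ be a polynomial of degree at most $d$ with constant term $1$, continuous in $\theta\in\bar U$, with $F\ne1$ on $\partial U$. Write $\operatorname{ind}(F,U)$ for the Brouwer degree at $0$ of $\theta\mapsto([F]_1,\dots,[F]_d)$. Its homotopy, excision and product properties are standard [21]. If the index is nonzero, every continuous family sufficiently close to $F$ takes the value $1$ somewhere in $U$.

## IV. Consensus Analysis and Design for Multi-Input Agents

This section first reduces pole assignment to the case $A=A_0$. For that case, put

$$\mathcal R(w)=M\otimes I_m+\operatorname{diag}(G_i(w)),\qquad F=\frac{\det\mathcal R}{(\det M)^m}.\tag{4}$$

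The closed loop is nilpotent exactly when $F=1$.

**Definition 2.** A *seed of order $d$* is a continuous family $(G_1,\dots,G_p)\in\mathcal P^p$, parametrized by $\theta\in\bar U\subset\mathbb R^d$, such that $\deg F\le d$ throughout and $\operatorname{ind}(F,U)\neq0$.

**Lemma 2.** If a seed of order $np$ exists, then for every $K_A$ the polynomial $\chi_L$ can be made any monic polynomial of degree $np$.

**Proof:** Let $F^*(w)$ be the desired left side of (3). Replace $G_A(w)$ by $G_A(\epsilon w)$ and $F^*(w)$ by $F^*(\epsilon w)$. As $\epsilon\to0$, the resulting equation tends to $F=1$ uniformly on $\bar U$. It therefore has a solution for some $\epsilon>0$. The gains $G_i(w/\epsilon)$ solve the original equation. ∎

The next lemma is the principal-minor argument of [12].

**Lemma 3.** Let $\mathcal M$ have nonzero principal minors. Let $G(w)$ be a block diagonal polynomial matrix with $G(0)=0$. Suppose that each block is a scalar, or a $2\times2$ matrix with nonzero columns whose highest coefficients are linearly independent. If $\det(\mathcal M+G)$ is constant, then $G=0$.

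**Proof:** Let $S$ index the nonzero columns of $G$, and form the matrix of highest column coefficients of $\mathcal M+G$. Its columns in $S$ vanish outside the rows in $S$ and form an invertible block there. The complementary block is a principal submatrix of $\mathcal M$. The matrix is thus invertible, and $\deg\det(\mathcal M+G)$ is the sum of the degrees of the columns in $S$. This sum is positive unless $S$ is empty. ∎

Fix positive *even* integers $\nu_l$ with sum $d$. Let $\Theta\cong\mathbb R^d$ consist of the tuples $\theta=(\phi_l)$ of polynomials with $\phi_l(0)=1$ and $\deg\phi_l\le\nu_l$. Define

$$\mathcal C=\{\theta:[\phi_l]_{\nu_l}>0\text{ for all }l\},\qquad \theta^\lambda=(\phi_l(\lambda w))\quad(\lambda>0).$$

Part (ii) of the following lemma produces nilpotent closed loops in which every $\phi_l$ has full degree.

**Lemma 4.** All families below are continuous in their parameters and consist of polynomials of degree at most $d$ with constant term $1$. Let $H(\theta,t)$, defined on $\Theta\times[0,1]$, satisfy

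$$H(\theta^\lambda,t)(w)=H(\theta,t)(\lambda w),\qquad H(\theta,0)=\prod_l\phi_l .$$

Assume that $H(\theta,t)=1$ only if all $\phi_l=1$.

(i) For a sufficiently large ball $U$, $\operatorname{ind}(H(\cdot,1),U)\ne0$.

(ii) Assume also that $[H(\theta,t)]_d=0$ for $\theta\in\partial\mathcal C$. Let $F(\theta,s)$, defined for $s\ge0$, satisfy

$$F(\theta,0)=H(\theta,1),\qquad F(\theta^\lambda,\lambda s)(w)=F(\theta,s)(\lambda w).$$

Suppose that every point of $\partial\mathcal C\times(0,1]$ has a neighborhood in which $\theta\in\mathcal C$ implies $[F(\theta,s)]_d<0$. Then $\operatorname{ind}(F(\cdot,1),U)\neq0$ for some bounded open $U$ with $\bar U\subset\mathcal C$.

**Proof:** The proof bounds the solutions, counts them for the product map, and follows them along two homotopies.

*Step 1 – Boundedness.* Suppose that $H(\theta,t)$ or $F(\theta,s)$ stays bounded along a sequence with $s,t\in[0,1]$, while $|\theta|=\max_{l,j\ge1}|[\phi_l]_j|^{1/j}$ tends to infinity. Dilate by $\lambda=1/|\theta|$ and pass to a convergent subsequence. The limit satisfies $|\theta|=1$ and $H(\theta,t)=1$ for some $t$, a contradiction.

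*Step 2 – The product map.* The roots of $1+w^d$ are simple and nonreal. Since the $\nu_l$ are even, the equation $\prod_l\phi_l=1+w^d$ has a finite nonempty set of solutions, all in $\mathcal C$. Up to a fixed sign, the Jacobian is the product of the pairwise resultants of the monic polynomials $z^{\nu_l}\phi_l(1/z)$. At a solution, each resultant is positive, because its factors occur in conjugate pairs. The Brouwer degree at $1+w^d$ is therefore nonzero.

By Step 1, one may move $t$ from $0$ to $1$ and then move the target to $1$, with all solutions inside one ball. This proves (i).

*Step 3 – The barrier.* Consider the solutions in $\mathcal C$ of

$$H(\theta,t)=1+w^d\quad(0\le t\le1),\qquad F(\theta,s)=1+(1-s)w^d\quad(0\le s\le1).$$

They are bounded. They cannot approach $\partial\mathcal C$ in the first homotopy or as $s\to0$, since the coefficient of $w^d$ would tend to both $0$ and $1$. They cannot approach it as $s$ tends to a positive value, since that coefficient would become negative. They therefore lie in a compact subset of $\mathcal C$. Choose $U$ around this subset and use Step 2 and homotopy invariance. ∎

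**Lemma 5.** If all $\kappa_c$ are even and $L$ is a nonsingular M-matrix, then $\chi_L$ can be made any monic polynomial of degree $np$.

**Proof:** Take $G_i=\operatorname{diag}(\phi_{i1}-1,\dots,\phi_{im}-1)$ with $\deg\phi_{ic}\le\kappa_c$. Define $H$ by (4) with $M_t$ in place of $M$. Lemmas 1, 3 and 4(i) give a seed of order $np$, and Lemma 2 applies. ∎

The main theorem needs no condition on the indices.

**Theorem 2.** Let Assumption 1 hold with $m\ge2$, and give one root the gain zero. For each follower component, of size $p$, prescribe a monic polynomial of degree $np$. Then there are gains $K_i$ for which $\chi$ is the product of these polynomials. In particular, the control law (2) can achieve finite-time consensus.

**Proof:** It suffices to treat one component, with irreducible matrix $L$. For $p=1$ this is ordinary pole placement, and Lemma 5 covers the case in which all indices are even. Assume therefore that $p\ge2$, and number the inputs so that $q=\kappa_2$ is odd.

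By Lemma 2, a seed of order $np$ is needed. The proof constructs a small seed using two inputs, shows that certain cofactors are nonzero, and uses them to add the remaining states.

*Step 1 – The leading matrix.* Index the rows and columns of $\mathcal R$ by pairs $(i,c)$ of an agent and an input. A *pattern* is a set of integers with

$$d_{11}=0,\qquad 1\le d_{j1}\le\kappa_1\ \ (j\ge2),\qquad d_{i2}=q,\qquad 0\le d_{ic}\le\kappa_c\ \ (c\ge3).$$

Gains *conform* to the pattern if column $c$ of $G_i$ has degree at most $d_{ic}$ and the second row of $G_1$ is zero.

For such gains, row $(1,2)$ of $\mathcal R$ is constant and is supported on the columns $(i,2)$. Multiplying this row by $w^q$ preserves the column degree bounds. In the resulting matrix, take the coefficient of $w^{d_{ic}}$ in each column $(i,c)$. These coefficients form the *leading matrix* $\Lambda$. With $d=\sum d_{ic}-q$,

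$$\deg\det\mathcal R\le d,\qquad[\det\mathcal R]_d=\det\Lambda.\tag{5}$$

*Step 2 – The first seed.* In this step only inputs $1$ and $2$ are used, so the matrices are written for $m=2$. Padding the gains with zeros does not change $F$.

For $\phi=1+c_1w+c_2w^2$ and $s\ge0$, define

$$T(\phi,s)=\begin{bmatrix}\alpha_-&\gamma\\-|\gamma|&\alpha_+\end{bmatrix},\qquad \alpha_\pm=\frac{c_1\pm\sqrt{c_1^2+4s^2}}2,\qquad\gamma|\gamma|=c_2+s^2 .$$

This matrix is continuous in $(\phi,s)$, and $\det(I+wT)=\phi$. At $s=0$, it is diagonal if $c_2=0$ and invertible otherwise. If $s>0$ and $c_2>0$, then $\alpha_+>0$ and $\gamma\ge s$.

Give each agent $j\ge2$ two polynomials $\phi_j,\psi_j$ with constant term $1$ and even degree bounds $2$ and $q-1$. If $q=1$, then $\psi_j=1$ is not a parameter. Let $\theta$ collect these polynomials, and set

$$G_1=-(sw)^qe_1e_2^T,\qquad G_j=\big(I+wT(\phi_j,s)\big)\operatorname{diag}(1,\psi_j)-I.\tag{6}$$

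These gains conform to the smallest pattern, for which $d=(p-1)(q+1)=\dim\Theta$. Let $F(\theta,s)$ be given by (4). Let $H(\theta,t)$ be the same expression with $s=0$ and $M_t$ in place of $M$. The dilation identities of Lemma 4 hold, and $H(\theta,0)=\prod_j\phi_j\psi_j$. If $H(\theta,t)=1$, Lemma 3 gives $G_j=0$, so that $\phi_j=\psi_j=1$.

The diagonal blocks of $\Lambda$ are

$$\Lambda_1=\begin{bmatrix}M_{11}&-s^q\\0&M_{11}\end{bmatrix},\qquad\Lambda_j=T(\phi_j,s)\operatorname{diag}\big(1,[\psi_j]_{q-1}\big).$$

Its only other entries are $M_{j1}$ in row $(j,1)$, column $(1,1)$, and $M_{1j}$ in row $(1,2)$, column $(j,2)$. On $\mathcal C$ we have $\det\Lambda_j=[\phi_j]_2[\psi_j]_{q-1}>0$, and a Schur complement gives

$$\det\Lambda=\Big(M_{11}^2-s^q\sum_{j\ge2}M_{1j}M_{j1}\rho_j\Big)\prod_{j\ge2}\det\Lambda_j,\qquad\rho_j=(\Lambda_j^{-1})_{21}\ge\frac{s}{\det\Lambda_j}.\tag{7}$$

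At a point of $\partial\mathcal C$, some $\det\Lambda_j$ vanishes. Formula (7) with $s=0$ and $M_t$ shows that $[H]_d=0$ there. For $s>0$, the bracket in (7) tends to $-\infty$ near such a point, because irreducibility gives $M_{1j}M_{j1}>0$ for *every* $j$.

Lemma 4(ii) now gives a seed with $s=1$ and $\bar U\subset\mathcal C$. Let $\mathcal Z\subset U$ be the compact set on which $F=1$.

*Step 3 – Nonzero cofactors.* On $\mathcal Z$, the bracket in (7) is zero. The $2\times2$ Schur complement is then singular but nonzero, so $\Lambda$ has corank one. Its right and left kernel vectors have the blocks

$$\xi_1=\begin{bmatrix}1\\M_{11}\end{bmatrix},\quad\xi_j=-M_{j1}\Lambda_j^{-1}e_1,\qquad\eta_1^T=\begin{bmatrix}M_{11}&1\end{bmatrix},\quad\eta_j^T=-M_{1j}e_2^T\Lambda_j^{-1}.$$

These formulas define continuous vectors on all of $\bar U$. Since $(\Lambda_j)_{22}>0>(\Lambda_j)_{21}$, every entry of $\xi$ is nonzero. So are $\eta_{12}$ and all $\eta_{i1}$.

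Suppose now that $m\ge3$. For a set $S$ of agents, let $M^S$ be $M$ with each column $i\in S$ replaced by $e_i$. By Lemma 1(ii), it is invertible. Choose $y\in\mathbb R^p$ outside finitely many hyperplanes, so that $(M^S)^{-1}y$ has no zero entry for any $S$. For all $i$ and all $c\ge3$, put

$$(G_i)_{c2}=-\frac{y_i}{\xi_{i2}}\,w^q .$$

The columns of $\mathcal R$ that belong to an input $c\ge3$ vanish outside the rows of that input. Hence $\mathcal R$ is block triangular, and $F$ is unchanged.

For any $m\ge2$ and any pattern, define the *reference matrices* as follows. Take the present $\Lambda(\theta)$ with $\theta\in\mathcal Z$. Replace each column $(i,c)$ with $c\ge3$ and $d_{ic}\ge1$ by the unit vector $e_{(i,c)}$.

Each reference matrix has corank one. Its left kernel vector is $\eta$, extended by zeros. Its right kernel vector is $\xi$, extended on each input $c\ge3$ by $(M^S)^{-1}y$ with $S=\{i:d_{ic}\ge1\}$. The adjugate is a nonzero multiple of $\xi\eta^T$. The reference matrices form a compact set, so they have the following property.

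**(P)** *Every reference matrix is singular, and its cofactors in row $(1,2)$ and in all rows $(i,1)$ are uniformly bounded away from zero.*

*Step 4 – Adding one state.* Call a conforming seed *$\varepsilon$-close* if, after the columns of $\Lambda$ are divided by fixed positive constants, $\Lambda(\theta)$ is entrywise within $\varepsilon$ of a reference matrix for each $\theta\in\bar U$. The claim is that every pattern has an $\varepsilon$-close seed of order $\sum d_{ic}-q$, for every $\varepsilon>0$.

For the smallest pattern, shrink $U$ around $\mathcal Z$. Next, take an $\varepsilon$-close seed of order $d$, with $\varepsilon$ small, and raise one entry $d_{ic}$ of its pattern by one. Here $c\ne2$ and $(i,c)\ne(1,1)$.

If $d_{ic}\ge1$, let $x(\theta)$ be column $(i,c)$ of the rescaled leading matrix. If $d_{ic}=0$, let $x=e_{(i,c)}$. In both cases, $x$ is supported on the rows of agent $i$ and vanishes in row $(1,2)$. Thus adding

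$$\delta\,w^{d_{ic}+1}\big(x(\theta)+\tau e_{(i,1)}\big),\qquad\delta>0,$$

to column $(i,c)$ of $\mathcal R$ changes only $G_i$ and conforms to the new pattern.

Rescale the new column by $\delta$. The new rescaled leading matrix $\Lambda'$ has the column $x+\tau e_{(i,1)}$ and does not depend on $\delta$. Its determinant has the form $g(\theta)+\tau C(\theta)$. At $\tau=0$, it is within $\varepsilon$ of a reference matrix of the new pattern. By (P), $g=O(\varepsilon)$ and the cofactor $C$ is bounded away from zero.

Introduce a parameter $\sigma\in[-\varepsilon,\varepsilon]$ and set $\tau=(\sigma-g)/C$. Then $\tau=O(\varepsilon)$ and $\det\Lambda'=\sigma$. By (5), the new coefficient map is

$$(\theta,\sigma)\mapsto\big(f(\theta)+O(\delta),\ c_0\delta\sigma\big),$$

where $f$ is the old coefficient map and $c_0>0$ is constant. For small $\delta$, its Brouwer degree on $U\times(-\varepsilon,\varepsilon)$ equals that of $f$ on $U$.

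This is a seed of order $d+1$. It is $O(\varepsilon)$-close, with a constant that depends only on the reference matrices. The claim follows by induction.

*Step 5 – Completing agent 1.* Take a sufficiently close seed for the largest pattern. Its order is $d=np-\kappa_1-q$. Now use the second row of $G_1$, setting

$$(G_1)_{22}=\sum_{l=1}^q\tau_lw^l,\qquad(G_1)_{21}=\sum_{l=1}^{\kappa_1}\tau_{q+l}w^l .$$

This adds $(G_1)_{22}C_2+(G_1)_{21}C_1$ to $\det\mathcal R$, where $C_c(w)$ is the cofactor in row $(1,2)$ and column $(1,c)$. The column degrees give $\deg C_2\le d$ and $\deg C_1\le d+q$. The coefficients at these bounds are cofactors of $\Lambda$, which are nonzero by (P).

The vector $\sigma=([F]_{d+1},\dots,[F]_{np})$ is therefore an invertible triangular linear function of $\tau$, continuous in $\theta$. Use $\sigma$, in a small ball, as the new parameter. The coefficient map becomes $(f(\theta)+O(\|\sigma\|),\sigma)$, which has nonzero Brouwer degree. This is a seed of order $np$. ∎

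**Remark 1.** If the root receives no information, its gain has no effect, and the factorization of $\chi$ over the follower components is forced. Theorem 2 then describes all attainable polynomials. Its pole assignment statement is algebraic and holds equally in continuous time.

## V. Consensus Analysis and Design for Single-Input Agents

Let $m=1$. Even order is covered by Lemma 5, so this section treats odd $n$. In controller coordinates, a gain corresponds to an arbitrary polynomial $b_i(z)=K_i[1,z,\dots,z^{n-1}]^T$ of degree less than $n$.

For $c\in\mathbb R^N$, let $\langle c\rangle$ be the operator induced by $\operatorname{diag}(c)\mathcal L$ on $\mathcal Q=\mathbb R^N/\operatorname{span}\mathbf 1$. The closed-loop characteristic polynomial is $\det(aI+\operatorname{diag}(b_i)\mathcal L)$. Removing the factor that belongs to $\mathbf 1$ gives

$$\chi(z)=\det\big(a(z)I+\langle b(z)\rangle\big).\tag{8}$$

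The next theorem shows that, on a strongly connected graph, a nonzero gain at the root can take over the role of the second input.

**Theorem 3.** Let Assumption 1 hold with $m=1$ and $n\ge3$ odd. If the graph is strongly connected, then for every $\mu\ge1$ there are gains that achieve consensus with rate $\mu$.

**Proof:** The proof constructs a nilpotent loop of order $\nu=n-1$ per agent, and then splits off the remaining $N-1$ poles near the origin.

*Step 1 – The nilpotent loop.* Put $d=\nu(N-1)$. Let $g_1=-(sw)^\nu$ and $g_j=\phi_j-1$ for $j\ge2$, where $\deg\phi_j\le\nu$. Define

$$F(\theta,s)=\det\big(I+\operatorname{diag}(g_i)\mathcal L\big),\qquad H(\theta,t)=\frac{\det\big(M_t+\operatorname{diag}(g_2,\dots,g_N)\big)}{\det M_t},$$

where $M=L_g^{-1}$ and node $1$ is the root. Write $\lambda_i=[g_i]_\nu$. Since $\det\mathcal L=0$, expansion in principal minors gives $\deg F\le d$ and, on $\mathcal C$,

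$$[F]_d=\Big(v_1-s^\nu\sum_{j\ge2}\frac{v_j}{\lambda_j}\Big)\prod_{j\ge2}\lambda_j .$$

All $v_j$ are positive, so the barrier condition of Lemma 4(ii) holds. The other hypotheses follow from the definitions and Lemma 3.

Fix $s=1$ and the resulting set $U$. On $\bar U$, all $\lambda_i$ are nonzero. The polynomials $h_i(z)=z^\nu g_i(1/z)$ have degree less than $\nu$ and satisfy

$$h_i(0)=\lambda_i,\qquad\det\big(z^\nu I+\langle h(z)\rangle\big)=z^dF(1/z).\tag{9}$$

*Step 2 – A surjective linear map.* For each $\theta\in\bar U$, consider

$$(Z,c)\mapsto\langle\lambda\rangle Z+\langle c\rangle,\tag{10}$$

where $Z$ is an operator on $\mathcal Q$ and $c\in\mathbb R^N$. This map is onto the operators on $\mathcal Q$. That is clear if $\langle\lambda\rangle$ is invertible.

Otherwise, Lemma 1(iii) shows that the left kernel of $\langle\lambda\rangle$ is spanned by the functional $\ell$ with $\ell_i=v_i/\lambda_i$. The first term of (10) then covers all operators $X$ with $\ell^TX=0$. No $\ell_i$ vanishes, so $\ell^T\operatorname{diag}(c)\mathcal L$ ranges over the row space of $\mathcal L$. This row space is the whole dual of $\mathcal Q$, which proves surjectivity.

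*Step 3 – Splitting off the last poles.* For $\epsilon>0$, write

$$\epsilon^na(z/\epsilon)=z\,a_\epsilon(z)+\epsilon^na(0),$$

so that $a_\epsilon\to z^\nu$ as $\epsilon\to0$. Define

$$P(z)=a_\epsilon(z)I+\langle h(z)\rangle=\sum_{l=0}^\nu P_lz^l,\qquad R(z)=zP(z)+\epsilon^na(0)I+\langle c\rangle .$$

Consider the following equation in $(Z,c)$:

$$\epsilon^na(0)I+\langle c\rangle+\sum_{l=0}^\nu P_lZ^{l+1}=0.\tag{11}$$

Its linear part tends to (10) uniformly on $\bar U$. For small $\epsilon$, the Moore–Penrose right inverse of that part is uniformly bounded and continuous in $\theta$. The contraction principle then gives a solution $(Z,c)=O(\epsilon^n)$ that is continuous in $\theta$.

Subtracting (11) from $R(z)$ yields

$$R(z)=\hat P(z)(zI-Z),\qquad\hat P(z)=\sum_{l=0}^\nu P_l\sum_{j=0}^lz^{l-j}Z^j .$$

The polynomial $\det\hat P$ is monic of degree $d$ and tends to the determinant in (9), uniformly on $\bar U$. Since $\operatorname{ind}(F,U)\ne0$, for each small $\epsilon$ there is a $\theta$ with $\det\hat P=z^d$. All roots of $\det R$ are then $O(\epsilon^n)$.

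*Step 4 – Rescaling.* Choose $b_i(z)=\epsilon^{-n}\big(\epsilon z\,h_i(\epsilon z)+c_i\big)$, which has degree less than $n$. By (8), $\chi(z)=\det\big(\epsilon^{-n}R(\epsilon z)\big)$. Its roots are $O(\epsilon^{n-1})$, and so lie in $|z|<1/\mu$ for small $\epsilon$. ∎

The following theorem identifies the limits that no choice of gains removes. For odd $n$, define

$$r_A=\min\{|\lambda|:\lambda\text{ is a real eigenvalue of }A\}.$$

**Theorem 4.** Let $(A,B)$ be controllable with $m=1$ and $n$ odd, and let $\mu\ge1$.

(i) If $\mu r_A\le1$, rate $\mu$ is attainable on every graph with a spanning tree. If $r_A=0$, so is finite-time consensus.

(ii) If $\mu r_A>1$, rate $\mu$ is unattainable on some three-node graph with a spanning tree.

(iii) If $A$ is invertible, finite-time consensus is unattainable on the undirected four-node path. If $n=1$ and $\mu|A|>1$, rate $\mu$ is unattainable on that path for suitable weights.

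**Proof:** (i) Let $\lambda$ be a real eigenvalue with $|\lambda|=r_A$, and write $a=(z-\lambda)\tilde a$. Give a root the gain zero, and put $M=L_g^{-1}$ and $b_i=(z-\lambda)h_i+tc_i$. Then

$$\chi=\det L_g\,\det\big((z-\lambda)P(z)+t\operatorname{diag}(c_i)\big),\qquad P=\tilde aM+\operatorname{diag}(h_i).$$

For $n\ge3$, apply Lemma 5 to the even-order polynomial $\tilde a$. It gives polynomials $h_i$ for which all roots of $\det P$ are zero. For $n=1$, take $h_i=0$. If $\lambda=0$, the choice $t=0$ gives finite-time consensus.

Let $\lambda\ne0$. For $n\ge3$, add one small constant to all $h_i$, so that the principal minors of $P(\lambda)$ are nonzero while the roots of $\det P$ remain in $|z|<r_A$. For $n=1$, this already holds because $P=M$. The principal minors of $P(\lambda)^{-1}$ are then also nonzero. By Theorem 1, choose $c$ so that $P(\lambda)^{-1}\operatorname{diag}(c_i)$ has positive eigenvalues $\gamma_l$.

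As $t\to0$, the substitution $z=\lambda+ty$ shows that $N-1$ roots of $\chi$ equal $\lambda-t\gamma_l+o(t)$. The others tend to the roots of $\det P$. For small $t$ with the sign of $\lambda$, all roots have modulus less than $r_A\le1/\mu$.

(ii) For $0<\beta<1$, take

$$\mathcal L=\begin{bmatrix}1&-\beta&\beta-1\\-\beta&1&\beta-1\\0&0&0\end{bmatrix}.$$

Then $\chi=(a+b_1)(a+b_2)-\beta^2b_1b_2$, which is equivalent to

$$\big(a+(1-\beta^2)b_1\big)\big(a+(1-\beta^2)b_2\big)=\beta^2a^2+(1-\beta^2)\chi .$$

The first factor has odd degree, so the right side has a real root $x$.

Suppose that rate $\mu$ is achieved. Then $\chi$ is positive at all real points of modulus at least $1/\mu$. Hence $|x|<1/\mu$, and $|\chi(x)|\le(2/\mu)^{2n}$. It follows that

$$\beta^2\min_{-1/\mu\le x\le1/\mu}a(x)^2\le(1-\beta^2)(2/\mu)^{2n}.\tag{12}$$

If $\mu r_A>1$, the minimum is positive, and (12) fails for $\beta$ near $1$.

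(iii) Give the path the weights $1,\beta,1$, with any $\beta>0$. For real $x$, consider the symmetric matrix

$$Q(x)=a(x)\mathcal L+\mathcal L\operatorname{diag}(b_i(x))\mathcal L$$

on $\mathbf 1^\perp$. By (8), it is singular exactly when $\chi(x)=0$. Since $n$ is odd, it is positive definite for large positive $x$ and negative definite for large negative $x$. If all roots of $\chi$ have modulus less than $r$, then $Q(r)\succ0\succ Q(-r)$.

For $\mathcal Ly=e_i-e_j$, one has $y^TQy=aR_{ij}+b_i+b_j$, where $R_{ij}$ is the effective resistance. Here

$$R_{12}=R_{34}=1,\qquad R_{23}=1/\beta,\qquad R_{14}=2+1/\beta .$$

Put $\Sigma=\sum_ib_i$. Summing over the first two pairs, and then over the last two, shows that both polynomials

$$2a+\Sigma\qquad\text{and}\qquad(2+2/\beta)a+\Sigma$$

are positive at $r$ and negative at $-r$.

Under finite-time consensus this holds for all $r>0$. Both polynomials then vanish at zero, so $a(0)=0$ and $A$ is singular.

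If $n=1$, then $\Sigma$ is constant, and the inequalities read $|\Sigma/2-A|<r$ and $|\Sigma/(2+2/\beta)-A|<r$. They imply

$$|A|<r+\frac{\beta}{1+\beta}\big(|A|+r\big).$$

For $r=1/\mu<|A|$, this fails when $\beta$ is small. ∎

Theorems 2–4 and Lemma 5 together prove Table I. Its last column is unchanged if "strongly connected" is replaced by "connected undirected".

**Table I.** What agent-specific static gains attain on *all* graphs of a class, for controllable agents.

| Agents | Graphs with a spanning tree | Strongly connected graphs |
|---|---|---|
| $m\ge2$ | Finite time | Finite time |
| $m=1$, with $n$ even or $A$ singular | Finite time | Finite time |
| $m=1$, $n\ge3$ odd, $A$ invertible | Rate $\mu$ if and only if $\mu r_A\le1$ | Every rate, but not finite time |
| $n=1$, $A\ne0$ | Rate $\mu$ if and only if $\mu r_A\le1$ | Rate $\mu$ if and only if $\mu r_A\le1$ |

**Remark 2.** The noise-free data of [5] suffice to apply these results. If the input–state matrix $D_j$ of one agent has full row rank and $X_{Dj}$ holds the successor states, then $[A\ \ B]=X_{Dj}D_j^\dagger$. The gains, however, depend on $\mathcal L$ itself and not only on its spectrum, and they must be chosen jointly. The proofs give no bound on their size, sensitivity or computational cost. In Theorem 2, the agents agree on the trajectory of the root, which in general differs from the weighted average produced by a common gain.

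## VI. Examples

The examples use exact arithmetic and the graph with

$$\mathcal L=\begin{bmatrix}2&-1&-1\\-1&2&-1\\0&0&0\end{bmatrix},$$

whose nonzero eigenvalues are $1$ and $3$.

### Example 1: Two Inputs

For $\omega>0$, let

$$A=\omega\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix}.$$

A common gain that achieves consensus must give $|t_1|,|t_3|<3$, where $t_\lambda=\operatorname{tr}(A-\lambda cBK)$. Since $3\omega=(3t_1-t_3)/2$, no common gain works for $\omega\ge2$.

The gains $K_3=0$ and

$$K_1=\omega\begin{bmatrix}-6&3&1/3\\1/2&-3&0\end{bmatrix},\qquad K_2=\omega\begin{bmatrix}81/2&0&-1/3\\-2&-57&0\end{bmatrix}$$

give consensus within six steps for every $\omega$. The closed-loop matrix is proportional to $\omega$, so it suffices to check $\omega=1$. With $\sigma=z-1$, eliminating the states gives

$$9\chi=\det\begin{bmatrix}2\sigma^2+9\sigma-18&1&\sigma^2&0\\3/2-9\sigma&2\sigma&0&\sigma\\\sigma^2&0&2\sigma^2+243/2&-1\\0&\sigma&-171\sigma-6&2\sigma\end{bmatrix}=9(\sigma+1)^6=9z^6 .$$

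### Example 2: Feasibility Analysis for One Input

Take a controllable single-input agent with $a(z)=(z-4)^3$. It has the same poles as the agent of Example 1 with $\omega=4$. Up to a factor that can be absorbed in the gains, the graph is that of Theorem 4(ii) with $\beta=1/2$. For $\mu=1$, inequality (12) would require $729\le192$. Hence no gains in (2) achieve consensus.

Now add an edge of any positive weight from node $1$ to node $3$. The graph becomes strongly connected, and Theorem 3 makes every rate attainable.

## VII. Conclusion

For controllable agents with at least two independent inputs, the spectral restrictions on discrete-time consensus come entirely from the use of a common gain. Agent-specific static gains give finite-time consensus whenever the graph has a spanning tree. On strongly connected graphs, every controllable agent of order at least two attains every rate. The remaining obstructions concern single-input agents of odd order, whose worst-case rate over graphs with a spanning tree is set by a real eigenvalue of smallest modulus. Efficient computation of the gains, and the robustness they can retain as the network grows, remain open.
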